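# ASE and integrated error for arbitrary density estimators: a sharp $\log^* n$ factor for convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Average square error (ASE) judges a density estimator only at the observations. We ask whether this makes estimation easier. For independent data from an arbitrary convex class of densities, we compare the minimax squared Hellinger risk with the minimax average squared relative error, each term of the average being capped at one. Up to absolute constants, their ratio lies between $1$ and the iterated logarithm $\log^* n$. No condition on smoothness, boundedness or dimension is needed. An explicit convex class attains the factor $\log^* n$. The same results hold for the $L_1$ distance and the capped average absolute relative error. Without convexity the ratio can be infinite.

**Keywords:** Average square error, Convex model, Hellinger distance, Iterated logarithm, Minimax risk.

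## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be an independent sample from a density $f$, and let $\hat f$ be an estimator of $f$. Its ASE with weight $w$ is

$$n^{-1}\sum_{j=1}^n[\hat f(X_j)-f(X_j)]^2f^{-1}(X_j)w(X_j).$$

For kernel estimators, Marron (1987) and Kim (2000) studied how well the Kullback-Leibler method finds the bandwidth that minimizes this quantity. That method gives the $j$th log likelihood term the weight $w(X_j)f(X_j)$. Its unweighted form therefore corresponds to $w=1/f$, for which ASE is the average of the squared relative errors $[\hat f(X_j)/f(X_j)-1]^2$.

Selection based on ASE rests on the idea that accuracy at the observations can stand in for accuracy everywhere. Kim points to discrimination and minimum Hellinger distance estimation as applications, and both need the density away from the data. But ASE involves only the numbers $f(X_1),\ldots,f(X_n)$, and it does not see mass placed where no observation falls. This raises a question that comes before any choice of bandwidth. Is it easier to estimate these $n$ numbers than to estimate $f$?

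We answer the question for convex models, allowing all estimators and all dimensions. The first problem can be easier, and the largest possible gain in risk is of exact order $\log^* n$.

## 2. THEORETICAL RESULTS

Wegman (1972) used ASE to compare density estimators, and Steele (1978) showed that it can disagree with integrated error. Hall (1982) and Marron and Härdle (1986) proved that the two measures are asymptotically equivalent for kernel and related estimators under regularity conditions. Kim (1997, 2000) studied the next order of approximation. These results concern estimators of a given form. They leave open whether a procedure aimed directly at the values $f(X_j)$ can do better, as the transduction principle of Vapnik (1998) would suggest.

In supervised learning, leave-one-out error and prediction error have the same expectation, and Aden-Ali et al. (2023) turn bounds on the former into high probability bounds on the latter. No such identity holds for the losses below. We know of no earlier comparison of their minimax risks over general convex classes.

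Let $\nu$ be a $\sigma$-finite measure on a standard Borel space, for example Lebesgue measure on $R^d$. Let $\mathcal F$ be a nonempty class of probability densities with respect to $\nu$. Fix $1\le p\le2$ and put $\rho(u)=\min(|u-1|,1)^p$. For a vector $T=(T_1,\ldots,T_n)$ of nonnegative estimates and a function $\hat f\ge0$, define

$$d_A(T,f)=n^{-1}\sum_{j=1}^n\rho\Big(\frac{T_j}{f(X_j)}\Big),\qquad d_I(\hat f,f)=\int|\hat f^{1/p}-f^{1/p}|^p\,d\nu .$$

For $p=2$ these are the capped ASE with $w=1/f$ and the squared Hellinger distance. For $p=1$, $d_I$ is the $L_1$ distance. The cap prevents $Ed_A$ from being driven by points that are almost never observed. Lower bounds for $d_A$ also hold without the cap.

The two minimax risks are

$$A_n=\inf_T\sup_{f\in\mathcal F}E\,d_A(T,f),\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\,d_I(\hat f,f).$$

Here $T$ is any function of the whole sample, possibly randomized, and $\hat f$ is any estimator with $\hat f\geq 0$ and $\int\hat f\,d\nu\le1$.

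Write $\ell_n=\lceil\log_2 2n\rceil$. Let $\log^*n$ be the least $j\ge1$ for which the $j$th term of $2,2^2,2^{2^2},\ldots$ is at least $n$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *If $\mathcal F$ is convex, then for every $n\ge1$*

$$cA_n\le R_n\le C(\log^*n)A_n \tag{2.1}$$

*and*

$$R_{n\ell_n}\le CA_n. \tag{2.2}$$

*In particular, $A_n\to0$ if and only if $R_n\to0$.*

**Theorem 2.** *(i) For every $n$ there is a class on $[0,1]$, the convex hull of finitely many histogram densities, for which*

$$R_n\ge1/24\quad\text{and}\quad A_n\le C/\log^*n .$$

*(ii) There is a single convex class on $[0,1]$ for which $R_n\to0$ and $R_n\ge c(\log^*n)A_n>0$ for infinitely many $n$.*

Taking the supremum over convex classes with more than one member, we obtain

$$\sup_{\mathcal F}\ R_n/A_n\asymp\log^*n .$$

A bound on ASE that holds only in probability can also be transferred.

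**Corollary.** *Let $\mathcal F$ be convex. Suppose that some $T$ based on $n$ observations satisfies $P\{d_A(T,f)>a\}\le1/4$ for every $f\in\mathcal F$. Then $R_{n\ell_n^2}\le C(a+n^{-1})$.*

Theorem 1 covers Hölder and Besov balls, monotone densities, and mixture models with unrestricted mixing distribution. The densities may vanish or be unbounded. In all these models an integrated minimax lower bound yields an ASE lower bound, at a cost of at most $C\log^*n$. This applies to every estimator, including a kernel estimator with any data-driven bandwidth. Note that $\log^*n\le5$ for $n\le2^{65536}$.

Convexity cannot be dropped. For the densities $2\cdot1_B$, where $B\subset[0,1]$ has measure $1/2$, the choice $T_j=2$ gives $A_n=0$. Now divide $[0,1]$ into $2n$ equal cells and let $B$ contain the left or right half of each cell at random. At least half of the cells contain no observation, so $R_n\ge1/4$. A similar contrast occurs on unknown manifolds. There the density can be estimated at a point of the support (Berenfeld and Hoffmann, 2021), although the distribution cannot be estimated in total variation (Divol, 2022).

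Yang and Barron (1999) and Shrotriya and Neykov (2022) derive integrated minimax rates from metric entropy under boundedness or related conditions. We borrow from that work the use of Bayes predictive densities and of mixing to control density ratios, but we use no entropy. Our proof of Theorem 1 goes through minimax duality and does not supply an algorithm.

The classes in Theorem 2 are artificial. Their ingredients come from secret sharing: polynomial shares (Shamir, 1979; Blom, 1985), pairwise consistency checks (Ben-Or, Goldwasser and Wigderson, 1988), and the scheme of Ito, Saito and Nishizeki (1989). Encoding a parameter on a set of small probability is also a device of Ben-David et al. (2023).

## 3. PROOFS

Set $\delta(y,s)=|y^{1/p}-s^{1/p}|^p$ for $y,s\ge0$. This function is jointly convex and homogeneous of degree one, and

$$(\sqrt y-\sqrt s)^2\le\delta(y,s)\le|y-s|,\qquad \delta(y,s)\asymp\frac{|y-s|^p}{(y+s)^{p-1}},\qquad y\rho(s/y)\le C\delta(y,s). \tag{3.1}$$

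For a random variable $Y\ge0$ with finite mean $\bar y$, let $V(Y)=\inf_{s\geq 0}E\delta(Y,s)$. Taking $s=0$ gives $V(Y)\le\bar y$. The inequalities of Jensen and Minkowski give $E\delta(Y,\bar y)\le4V(Y)$. Also, for $a>0$ and real $s$,

$$E\frac{|Y-s|^p}{(a+Y+s_+)^{p-1}}\ge c\,\frac{\bar y}{a+\bar y}\,V(Y). \tag{3.2}$$

For $s\ge\bar y/2$, this follows from (3.1) and $(Y+s)/(a+Y+s)\ge\bar y/(2a+2\bar y)$. For $s<\bar y/2$, Hölder's inequality bounds the left side below by $(\bar y/2)^p/(a+3\bar y/2)^{p-1}$, and we use $V(Y)\le\bar y$.

Let $\mathcal F$ be convex and draw $f$ from a finitely supported prior on $\mathcal F$. Given $f$, let $Z_1,Z_2,\ldots$ be independent with density $f$. Put

$$\mathcal Z_k=\sigma(Z_1,\ldots,Z_k),\qquad f_k=E(f\mid\mathcal Z_k).$$

By convexity, $f_k\in\mathcal F$. Let $V_k(x)$ be $V(f(x))$ computed conditionally on $\mathcal Z_k$, and let $r_k=E\int V_k\,d\nu$. Then $V_k\le f_k$ and $r_k\le R_k\le 2$, and both $r_k$ and $R_k$ are nonincreasing. For $l\ge k$, Jensen's inequality gives

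$$Ed_I(f_k,f_l)\le Ed_I(f_k,f)\le4r_k. \tag{3.3}$$

Let $Q$ be the joint law of these variables and a further observation $X$ from $f$, so that $dQ=f(x)\,dP\,d\nu$. On $\sigma(\mathcal Z_k,X)$ its density is $f_k(x)$. Inside $Q$-probabilities, all densities are evaluated at $X$, where they are almost surely positive. Put $W_k=f(X)/f_k(X)$. By (3.1) and (3.3), for $\kappa\ge4$ and $l\ge k$,

$$Q(W_k>4)\le16r_k,\qquad Q(f_l<f_k/\kappa)\le16r_k/\kappa. \tag{3.4}$$

**Proof of Theorem 1.** We use Lemmas 1–4 below. Given an estimator based on $n-1$ observations, compute it without $X_j$ and let $T_j$ be its value at $X_j$. The last inequality of (3.1) and Lemma 2 give $A_n\le CR_{n-1}\le CR_n$.

For the other direction, (3.7) reduces the problem to bounding the probability that $W_k$ is large. One application of (3.6) and Lemma 4 controls an exponentially wide range of values of $W_k$, so about $\log^*n$ applications will suffice.

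Take an integer $b\ge2$, to be fixed later, and set

$$b_1=b,\qquad b_{j+1}=2^{b_j},\qquad M_j=b_j^2.$$

Let $J$ be the first index with $M_J>n$. Then $J\le\log^*n$. For $j<J$, apply (3.6) with $M=M_j$, and Lemma 4 with $N=n$, $m=\lfloor n/M_j\rfloor$ and $\Lambda=320M_{j+1}$. Since $M_j\le n/m\le2M_j$,

$$\frac1n\sum_{k=n}^{2n-1}Q(320M_j<W_k\le320M_{j+1})\le CA_n+Cr_n\frac{\log(1280M_jM_{j+1})}{M_j}\le CA_n+\frac{Cr_n}{b_j}.$$

For $M=M_J$ we have $m=0$, and (3.6) alone gives $Q(W_k>320M_J)\le CA_n$. Adding these bounds,

$$\frac1n\sum_{k=n}^{2n-1}Q(W_k>320b^2)\le C(\log^*n)A_n+Cr_n/b. \tag{3.5}$$

Average (3.7) over the same values of $k$, with $\kappa=640b^2$. By (3.5),

$$r_{3n}\le C(b^6+\log^*n)A_n+Cr_n/b.$$

Take the supremum over priors. Lemmas 1 and 2 yield

$$R_n\le CR_{3n}\le C(b^6+\log^*n)A_n+CR_n/b.$$

When $b$ is a large absolute constant, the last term is at most $R_n/2$. This proves (2.1).

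For (2.2), put $N=bn\ell_n$. Treat the range $320<W_k\le320(n+1)$ by (3.6) with $M=1$ and Lemma 4 with $m=n$. Treat larger values by (3.6) with $M=n+1$. This gives

$$\frac1N\sum_{k=N}^{2N-1}Q(W_k>320)\le CA_n+Cr_N\frac{\log2b}{b}.$$

Averaging (3.7) with $\kappa=640b$, we find $r_{3N}\le Cb^3A_n+Cr_N(\log2b)/b$. As before, $R_N\le CA_n$ for a large absolute $b$. Lemma 2 then gives (2.2). □

**Lemma 1.** *We have $R_n\le4\sup r_n$, where the supremum is over finitely supported priors.*

**Proof.** Write $r=4\sup r_n$, and let $g_1,g_2,\ldots$ be dense in $\mathcal F$ for the $L_1$ norm. By (3.3), under each prior on $\{g_1,\ldots,g_t\}$ the posterior mean has Bayes risk at most $r$. The loss is convex, so the minimax theorem for a finite parameter set gives an estimator $\hat f^{(t)}$ with risk at most $r+1/t$ at $g_1,\ldots,g_t$.

Let $\mu$ be a probability measure equivalent to $\nu$. The $\hat f^{(t)}$ are bounded in $L_1(\mu^n\otimes\nu)$. By the theorem of Komlós (1967), every $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Convexity and Fatou's lemma show that the limit has integral at most one and risk at most $r$ at every $g_i$. Finally, $d_I^{1/p}$ is a bounded metric and $d_I(f,g)\le\|f-g\|_1$. Hence the risk is $L_1$-continuous in $f$, and the bound extends to $\mathcal F$. □

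**Lemma 2.** *For convex $\mathcal F$, we have $R_0\le CR_1$ and $R_n\le CR_{2n}$ for all $n\ge1$.*

**Proof.** Draw $8n$ observations from the random density $(15f_n+f)/16\in\mathcal F$. With probability at least $1/2$, independently of $f$ and the $Z_i$, at most $n$ of them come from the component $f$. In that case the sample can be generated from $\mathcal Z_{2n}$ and independent randomness. Therefore (3.1) and (3.2), with $a=30f_n(x)$, give

$$R_{8n}\ge\frac12E\int\inf_tE\Big[\delta\Big(\frac{15f_n+f}{16},t\Big)\,\Big|\,\mathcal Z_{2n}\Big]d\nu\ge cE\int\frac{f_{2n}}{30f_n+f_{2n}}V_{2n}\,d\nu.$$

Split the integral defining $r_{2n}$ according to whether $f_{2n}\ge f_n/\kappa$. By (3.4) and Lemma 1,

$$R_{2n}\le C\kappa R_{8n}+CR_n/\kappa\qquad(\kappa\ge4).$$

We may assume that $\mathcal F$ has more than one member, in which case every $R_n$ is positive by convexity and the two-point bound. Choosing $\kappa=4(R_n/R_{8n})^{1/2}$ gives $R_{2n}^2\le CR_nR_{8n}$.

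Put $q_j=R_{2^j}/R_{2^{j+1}}\ge1$. We have shown that $q_{j+1}q_{j+2}\le Cq_j$ for all $j\ge0$. In particular $q_{j+2}\le Cq_{j+1}$, and so

$$q_{j+2}^2\le Cq_{j+1}q_{j+2}\le C^2q_j.$$

By induction, $q_j\le\max(q_0,q_1,C^2)$.

To bound the first ratios, let $\Delta=\sup_{g,g'\in\mathcal F}d_I(g,g')\le2$. Clearly $R_0\le\Delta$. By convexity there are $g,g'\in\mathcal F$ with $d_I(g,g')=\Delta/32$. By (3.1), their fourfold products are within $1/2$ in total variation. The two-point bound gives $R_4\ge c\Delta$. Thus $R_0/R_1$, $q_0$ and $q_1$ are at most $C$. Monotonicity extends the conclusion from powers of two to all $n$. □

**Lemma 3.** *Let $\mathcal F$ be convex, let $k\ge0$ and $M\ge1$ be integers, and put $m=\lfloor n/M\rfloor$. Then*

$$Q(W_k>320M,\ f_{k+m}\le16f_k)\le CA_n. \tag{3.6}$$

*Moreover, for $\kappa\ge4$,*

$$r_{k+n}\le C\kappa^3A_n+16r_k/\kappa+2Q(W_k>\kappa/2). \tag{3.7}$$

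**Proof.** Put $f^{(1)}=f$. Given $\mathcal Z_k$, draw $f^{(2)},\ldots,f^{(M)}$ from the posterior, independently of each other and of everything else. Apply an arbitrary estimator $T$ to $n$ observations from

$$f^*=\frac12f_k+\frac1{2M}\sum_{i=1}^Mf^{(i)}\in\mathcal F.$$

To generate an observation, choose a uniform index $i\le M$ and toss a fair coin. Sample from $f^{(i)}$ on heads and from $f_k$ on tails.

Consider the loss at $X_j$. By exchangeability of the $f^{(i)}$, we may assume that the index of $X_j$ is $1$. Its density is then $(f_k+f)/2$. The number of other observations with index $1$ and heads has mean less than $n/(2M)$. It is therefore at most $m$ with probability at least $1/2$. On that event, take these observations from $Z_{k+1},\ldots,Z_{k+m}$.

Now condition on $\mathcal Z_{k+m}$, on $f^{(2)},\ldots,f^{(M)}$, on the other observations with their indices and coins, and on the randomization of $T$. Then $T_j$ is a function of $X_j$ alone, while $f$ has its posterior law given $\mathcal Z_{k+m}$. We have

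$$2Mf^*(x)=a(x)+f(x),\qquad a=Mf_k+\sum_{i\ge2}f^{(i)}.$$

For each $x$, Markov's inequality gives $a(x)\le3Mf_k(x)$ with probability at least $1/2$ given $\mathcal Z_{k+m}$. Write $g=f_k(x)$ and $Y=f(x)$. Since $T$ and $j$ were arbitrary,

$$A_n\ge\frac18E\int_{g>0}\Psi\,d\nu,\qquad \Psi=\inf_{t\ge0,\ Mg\le a\le3Mg}E\Big[(g+Y)\rho\Big(\frac t{a+Y}\Big)\Big|\,\mathcal Z_{k+m}\Big]. \tag{3.8}$$

Suppose that $\bar y=f_{k+m}(x)\le\kappa g$. If $t>10\kappa Mg$, then $\rho=1$ on the event $Y\le2\kappa g$, whose conditional probability is at least $1/2$. The conditional expectation in (3.8) is then at least $g/2\ge\bar y/(2\kappa)$. If $t\le10\kappa Mg$, then $\rho\ge1/4$ whenever $Y>20\kappa Mg$. Combining the two cases,

$$\Psi\ge(4\kappa)^{-1}E[Y1\{Y>20\kappa Mg\}\mid\mathcal Z_{k+m}].$$

With $\kappa=16$ this proves (3.6).

Next let $M=1$ and $g/\kappa\le\bar y\le\kappa g$. For $t>10\kappa g$ the lower bound $\bar y/(2\kappa)\ge V_{k+n}/(2\kappa)$ still applies. For $t\le10\kappa g$,

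$$(g+Y)\rho\Big(\frac t{a+Y}\Big)\ge\frac{|Y-(t-a)|^p}{300\kappa^2(a+Y)^{p-1}}.$$

By (3.2), $\Psi\ge c\kappa^{-3}V_{k+n}$. Outside the range $g/\kappa\le\bar y\le\kappa g$, use $V_{k+n}\le f_{k+n}$. Then (3.4) and (3.8) give

$$r_{k+n}\le C\kappa^3A_n+16r_k/\kappa+Q(H),\qquad H=\{f_{k+n}>\kappa f_k\}.$$

On $H\cap\{W_k\le\kappa/2\}$ we have $f\le f_{k+n}/2$, so this event has $Q$-probability at most $Q(H)/2$. Hence $Q(H)\le2Q(W_k>\kappa/2)$, and (3.7) follows. □

**Lemma 4.** *For integers $N\ge m\ge1$ and real $\Lambda\ge1$,*

$$\frac1N\sum_{k=N}^{2N-1}Q(f_{k+m}>16f_k,\ W_k\le\Lambda)\le Cr_N\frac mN\log\frac{2\Lambda N}m.$$

**Proof.** Fix $k_0\in[N,N+m)$, and put $k_i=k_0+im$ and $B=\lceil N/m\rceil$. For $0\le i<B$, define

$$v_i=f_{k_i}(X)/f_{k_{i+1}}(X),\qquad e_i=1\{v_i<1/16\}.$$

Put $v_B=f_{k_B}(X)/f(X)$ and $e_B=0$, and let $\mathcal H_i=\sigma(\mathcal Z_{k_i},X)$.

Since $Q$ has density $f_{k_i}$ on $\mathcal H_i$, we have $E_Q(v_i\mid\mathcal H_i)\le1$. Also $2^{e_i}\sqrt{v_i}\le(1+v_i)/2$. With $S_i=\sum_{j\ge i}e_j$, successive conditioning gives

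$$E_Q\big(2^{S_i}W_{k_i}^{-1/2}\mid\mathcal H_i\big)\le1. \tag{3.9}$$

By (3.1) and (3.3),

$$E_QW_{k_0}^{-1/2}=E\int\sqrt{ff_{k_0}}\,d\nu\ge1-2r_N.$$

Subtracting this from the expectation of (3.9) gives $E_Q[1\{S_0\ge1\}W_{k_0}^{-1/2}]\le2r_N$. Together with (3.4), this shows that $Q(S_0\ge1)\le20r_N$.

Let $S=\sum_{i<B}e_i1\{W_{k_i}\le\Lambda\}$. Suppose that $S\ge t+1$ for an integer $t\ge1$, and let $i$ be the second index counted in $S$. Then $S_i\ge t$, $W_{k_i}\le\Lambda$, and $e_j=1$ for some $j<i$. For fixed $i$, the last event belongs to $\mathcal H_i$ and has probability at most $20r_N$. Markov's inequality in (3.9) and a union bound over $i$ yield

$$Q(S\ge t+1)\le20r_N\min(1,B\sqrt\Lambda\,2^{-t}).$$

This also holds for $t=0$. Hence $E_QS\le Cr_N\log(2B\Lambda)$. Summing over the $m$ choices of $k_0$ proves the lemma. □

**Proof of the Corollary.** By permuting the sample at random, we may assume that the pairs $(X_j,T_j)$ are exchangeable. Fix $f\in\mathcal F$, let $G=\{d_A\le a\}$, and put

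$$\psi(x)=P(G^c\mid X_1=x),\qquad e(x)=E[\rho(T_1/f(x))1_G\mid X_1=x].$$

Then $Ee(X_1)\le a$. Orthogonal projection gives $n\operatorname{Var}\psi(X_1)\le\operatorname{Var}1_G\le1/4$, so $P\{\psi(X_1)>0.3\}\le100/n$.

If $\psi(x)\le0.3$, then given $X_1=x$ the estimate $T_1$ lies in the interval $\{t:\rho(t/f(x))\le10e(x)\}$ with probability at least $0.6$. Compute $T_1$ at $x$ from each of $B=50\ell_n+1$ disjoint groups of $n-1$ further observations, and take the median. By Hoeffding's inequality,

$$A_{Bn}\le10a+100/n+e^{-B/50}\le C(a+n^{-1}).$$

Since $Bn\ell_{Bn}\le Cn\ell_n^2$, the result follows from (2.2) and Lemma 2. □

**Proof of Theorem 2.** We work on a finite sample space in (i) and a countable one in (ii). Replacing the points by disjoint intervals gives step densities on $[0,1]$. The bounds are preserved, because the losses do not depend on the dominating measure and positions within the intervals carry no information.

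*(i) The parameters.* Let $L=\max(2,\lfloor(\log^*n)/7\rfloor)$, and define

$$M_1=L,\qquad D_l=(LM_l)^{4LM_l},\qquad M_{l+1}=L^22^{D_l}\qquad(1\le l\le L).$$

Define $\tau_l\in(0,1)$ by $(1-\tau_l)^n=1/D_l$. Let $q>2^n$ be a large integer, to be chosen in Lemma 6 in terms of $n$, $L$ and the $D_l$.

We choose finite fields $F_L,F_{L-1},\ldots,F_0$ in this order, each with at least $q$ elements. Let $\mathcal U_l$ be the set of symmetric polynomials $U(y,z)$ over $F_l$ of degree at most $n$ in each variable. Let $\mathcal V_l$ be the vector space of all functions $\mathcal U_l\to F_l$. We call its elements *labels*. Take $F_{l-1}$ large enough to admit an injection $\iota_l:\mathcal U_l\times\mathcal V_l^{D_l}\to F_{l-1}$.

A parameter $\theta$ consists of polynomials $U_l\in\mathcal U_l$ for $0\le l\le L$ and labels $v_{lk}\in\mathcal V_l$ for $1\le l\le L$, $1\le k\le D_l$, subject to

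$$U_{l-1}(0,0)=\iota_l(U_l,v_{l1},\ldots,v_{lD_l}). \tag{3.10}$$

Thus $U_{l-1}$ determines $U_l$ and all labels of level $l$.

*The distributions.* The sample space has disjoint parts $\Omega_0,\ldots,\Omega_L$. Each has probability $1/(L+1)$ under every $\theta$. For $l\ge1$, $\Omega_l$ is the set of binary arrays $\omega(k,v)$ indexed by $k\le D_l$ and $v\in\mathcal V_l$. With respect to the uniform probability on $\Omega_l$, the conditional density is

$$g_{l,\theta}(\omega)=\prod_{k=1}^{D_l}2\omega(k,v_{lk}).$$

An observation in $\Omega_0$ is called a *message*. It contains the following items, with all random choices made afresh and independently.

- (a) For each $0\le l\le L$, a uniform $z_l\in F_l\setminus\{0\}$ and the polynomial $U_l(z_l,\cdot)$.
- (b) For each label, its values $v_{lk}(U)$ at all $U\in\mathcal U_l$ with $U(z_l,\cdot)\ne U_l(z_l,\cdot)$.
- (c) For each label, a uniformly chosen linear functional on $\mathcal V_l$ and its value at $v_{lk}$.
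- (d) For each label, with probability $\tau_l$, the label $v_{lk}$ itself. We then say that it is *disclosed*.

Let $\mathcal F$ be the convex hull of these finitely many distributions. Lemma 5 below gives $R_n\ge1/24$.

If $\log^*n<14$, the bound $A_n\le1$ suffices. Otherwise, $D_l\le2^{8M_l^3}$ and $M_{l+1}\le2^{2D_l}$ imply $\log^*M_{l+1}\le\log^*M_l+5$. Consequently

$$\log^*(4LM_{L+1})\le6L+1<\log^*n.$$

Lemma 6 therefore applies and proves (i).

*(ii)* Let $\mathcal F_j$ be the class from (i) for a sample size $n_j$. Place these classes on disjoint blocks, and let $d_j$ be one plus the number of points in the blocks before the $j$th. Starting with $\epsilon_1=1/2$, define

$$n_j=(d_j/\epsilon_j)^2,\qquad\epsilon_{j+1}=\epsilon_j/(2n_j),\qquad N_j=2n_j/\epsilon_j\le n_j^2.$$

Let $\mathcal F$ consist of all sums $\sum_j\epsilon_jg_j$ with $g_j\in\mathcal F_j$, with the remaining mass on one extra point. This class is convex. Its tails are uniformly small, so empirical frequencies give $R_n\to0$.

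With probability at least $1/2$, at most $4n_j$ of $N_j$ observations fall in block $j$. Fix the other blocks and put a prior on this one. By Lemmas 1 and 2,

$$R_{N_j}(\mathcal F)\ge\epsilon_jR_{4n_j}(\mathcal F_j)/8\ge c\epsilon_j.$$

To bound $A_{N_j}$, use leave-one-out frequencies on the earlier blocks and the extra point. Their contribution is at most $\{d_j/(N_j-1)\}^{1/2}\le\epsilon_jn_j^{-1/4}$. The later blocks have total mass at most $\epsilon_j/n_j$. An observation in block $j$ is accompanied by at least $n_j-1$ others there, except with probability $C/n_j$. Apply the rule of Lemma 6 to the first $n_j-1$ of them and multiply by $\epsilon_j$. Altogether,

$$A_{N_j}\le C\epsilon_j/\log^*n_j\le C\epsilon_j/\log^*N_j.$$

Positivity of $A_{N_j}$ follows from Theorem 1. □

**Lemma 5.** *For the class constructed in (i), $R_n\ge1/24$.*

**Proof.** Choose $U_L$ and all labels independently and uniformly. Then choose $U_{L-1},\ldots,U_0$ in turn, uniformly subject to (3.10). Sample from the resulting $\theta$. Condition on the parts in which the observations fall and on the random choices in (a), (c) and (d). All of these are independent of $\theta$.

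For a given level $l$, let $h(y)=\prod(1-y/z)$, where the product is over the at most $n$ values of $z_l$ in the messages. Adding $t\,h(y)h(z)$ to $U_l(y,z)$ leaves the level $l$ data in (a) unchanged and adds $t$ to $U_l(0,0)$. This has two consequences. For $l<L$, these data are independent of $U_{l+1},\ldots,U_L$ and all labels. Also, at least $q$ members of $\mathcal U_l$ agree with these data.

Fix $l\ge1$. With probability at least $1-(1-1/D_l)^{D_l}\ge1/2$, some label of level $l$ is never disclosed. Let $v_{lk}$ be the first such label. Give the statistician $U_l,\ldots,U_L$ and all the other labels.

By the first consequence, applied successively at levels $0,\ldots,l-1$, the message data of those levels say nothing about $v_{lk}$. By the second, (b) leaves at least $q>n$ coordinates of $v_{lk}$ free. Item (c) imposes at most $n$ linear equations. Hence, given the messages and the extra information, $v_{lk}$ is uniform on an affine space with at least $q$ elements.

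The observations in $\Omega_l$ restrict this uniform law to the candidates $v$ for which $\omega(k,v)=1$ in every observation. False candidates survive independently, each with probability at least $2^{-n}$. Since $q>2^n$, at least two candidates survive with probability at least $1/2$.

Distinct candidates give densities $g_{l,\theta}$ at squared Hellinger distance $1$. When two or more survive, every estimate of $g_{l,\theta}$ has posterior squared Hellinger loss at least $1/4$. Sum over $l$ and use (3.1) to obtain

$$R_n\ge\frac L{16(L+1)}\ge\frac1{24}.\qquad\square$$

**Lemma 6.** *For the class constructed in (i), if $n\ge4LM_{L+1}$ and $q$ is large enough, then $A_n\le7/L$.*

**Proof.** Fix any mixing distribution. Each observation is then generated from its own independent parameter. We estimate the density at one observation using only the messages among the other $n-1$. If the observation is itself a message, return zero. This contributes at most $1/L$ to the risk.

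Let $s$ be the number of other messages. It is binomial with mean at least $n/(2L)$, so Chebyshev's inequality gives $P\{s<n/(4L)\}\le8L/n\le1/L$. Return zero in this case too. From now on condition on a value $s\ge n/(4L)\ge M_{L+1}$. The parameters $\theta^1,\ldots,\theta^s$ of the messages are independent draws from the mixing distribution.

*What the messages reveal.* For messages $i\ne i'$ we can compare $U_l^i(z_l^i,z_l^{i'})$ with $U_l^{i'}(z_l^{i'},z_l^i)$. These agree if $U_l^i=U_l^{i'}$. Otherwise they agree with probability at most $2n/(q-1)$, because the difference of the polynomials is nonzero and has degree at most $n$ in each variable.

When they disagree, no symmetric polynomial is consistent with both messages. For each $k$, the two items (b) then supply a value at every $U\in\mathcal U_l$. Merge them into a candidate label, preferring message $i$ where both give a value. Test the candidate against the equations (c) of both messages. If $v_{lk}^i=v_{lk}^{i'}$, the candidate is this common label and passes. Otherwise it passes with probability at most $1/q$.

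Choose $q$ so that all these tests are correct with probability at least $1-1/L$. We then know which messages have the same $U_l$. We also know exactly which labels of level $l$ are shared by two messages with different $U_l$, and we know those labels. At an additional cost of $1/L$, it suffices to analyze the rule that always has this information.

*The rule.* Let $w_l(i)$ be the fraction of messages having the same $U_l$ as message $i$. By (3.10), it is nondecreasing in $l$. At level $l\ge1$, call $i$

- *light* if $w_l(i)\le1/M_{l+1}$;
- *heavy* if $w_{l-1}(i)>1/M_l$.

These cases exclude each other. A message that is not light at level $l$ is heavy at every later level. Thus, if $\mu_l$ is the fraction of messages of neither kind,

$$\sum_{l=1}^L\mu_l\le1. \tag{3.11}$$

Fix $l$ and write $g_i=g_{l,\theta^i}$. The conditional density on $\Omega_l$ is $g=Eg_1$.

For light $i$, let $\tilde g_i$ be the product of $2\omega(k,v_{lk}^i)$ over those $k$ whose label is shared with a message having a different $U_l$.

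Group the heavy messages according to $U_{l-1}$. There are at most $M_l$ groups, and the messages in a group have identical labels at level $l$. For heavy $i$, let

$$\tilde g_i(\omega)=2^{D_l}\prod_k\omega(k,v_{lk}^i),$$

where the product is over the labels disclosed somewhere in its group.

Put $\tilde g=s^{-1}\sum\tilde g_i$, summed over the light and heavy messages. At an observation $\omega\in\Omega_l$, return $\tilde g(\omega)/(L+1)$.

*The risk.* Let $g^\circ$ be $\tilde g$ with $\tilde g_i$ replaced by $g_i$ for every heavy $i$. Since $\rho(u)\le\min(1,|u-1|)$, the conditional risk on $\Omega_l$ is at most

$$P\{\tilde g(\omega)\ne g^\circ(\omega)\}+E\|g^\circ-g\|_1. \tag{3.12}$$

For the first term, condition on $\theta^1,\ldots,\theta^s$ and on the parameter that generates $\omega$. A heavy group has more than $n/(4LM_l)$ messages. Its labels therefore remain undisclosed independently, each with a common probability

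$$\eta\le D_l^{-1/(4LM_l)}=(LM_l)^{-1}\le1/2.$$

Suppose that its labels differ in $t$ positions from those generating $\omega$. The bits of $\omega$ at the group's labels are independent and fair in these $t$ positions, and equal to one in the others. For $i$ in this group,

$$P\{\tilde g_i(\omega)\ne g_i(\omega)\}=\Big(\frac{1+\eta}2\Big)^t-2^{-t}\le\frac{\eta t}2\Big(\frac34\Big)^{t-1}\le\eta.$$

A union bound over the groups bounds the first term of (3.12) by $1/L$.

For the second term, independence and $\|g_i\|_2^2=2^{D_l}$ give

$$E\Big\|s^{-1}\sum_{i=1}^sg_i-g\Big\|_1\le(2^{D_l}/s)^{1/2}\le1/L.$$

Let $i$ and $i'$ be light with different $U_l$. The bits omitted from $\tilde g_i$ occur in neither $g_{i'}$ nor $\tilde g_{i'}$. Averaging over these bits shows that $g_i-\tilde g_i$ and $g_{i'}-\tilde g_{i'}$ are orthogonal. Each has squared $L_2$ norm at most $2^{D_l}$. At most $s^2/M_{l+1}$ ordered pairs of light messages have the same $U_l$, so

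$$\Big\|s^{-1}\sum_{i\ \mathrm{light}}(g_i-\tilde g_i)\Big\|_1\le(2^{D_l}/M_{l+1})^{1/2}=1/L.$$

The messages of neither kind contribute $\mu_l$. Hence (3.12) is at most $3/L+E\mu_l$. Adding the three costs of $1/L$ found earlier and using (3.11),

$$A_n\le\frac3L+\frac1{L+1}\sum_{l=1}^L\Big(\frac3L+E\mu_l\Big)\le\frac7L.\qquad\square$$
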